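# A Sharp Locality Threshold for Objective Improvement in Stochastic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Objective improvement solves a stochastic game by a sequence of linear programs, one for each joint policy that it visits. We ask how much a better choice of the next policy can gain. Call a rule $r$-local if each step switches at most $r$ states or looks at most $r$ pivots ahead. For games with $n$ states and at most $q$ actions per state, we find a sharp threshold at $r=(1-1/q)n$. At the threshold, a run with $O(qn)$ linear programs always exists. For fixed $q$ and any fixed fraction below the threshold, every $r$-local rule needs $2^{\Omega(n)}$ linear programs in the worst case, even on Markov decision processes. For two actions, the published rule needs $2^n/n^{O(1)}$, nearly the number of all policies. The lower bounds assume a discount factor close to one and objective weights of bounded ratio. The bound on the ratio may be exponential, and the weights may be chosen adaptively. With uniformly random weights and a uniformly random initial policy, an exponential bound holds with high probability for $r\le n/10$.**

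## I. Introduction

Synthesizing a controller against an adversarial and random environment often amounts to solving a stochastic reachability game. Dell'Erba, Schewe, and Trivedi [1] proposed to solve such games by *objective improvement*, building on a method for deterministic games [2] and on Condon's quadratic program [3]. The algorithm keeps all Bellman inequalities as constraints. It selects one action per state, minimizes a randomly weighted sum of the selected slacks, and then moves to a selection with a smaller minimum. The termination proof in [1] counts the joint policies, and the paper suggests the method as a possible route to a polynomial-time algorithm.

**Improvement Rules.** The framework leaves the choice of the next policy open, so a lower bound for one rule would not settle its potential. For strategy improvement on a Markov decision process (MDP), one cannot hope to cover all rules: some sequence of at most $n$ single switches always reaches the optimum. We show that objective improvement behaves differently. It can have no short improving sequence at all, even when each step may change almost half of the policy.

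**Results.** Consider $r$-local rules, with no limit on their computation or memory.

- *Above the threshold.* Almost surely, there is a run whose length is at most twice the size of the largest $q$-ary code of length $n$ and distance $r+1$. This is $O(qn)$ once $r\ge(1-1/q)n$ (Theorem 1). We prove that this run exists, but give no efficient way to find it.
- *Below the threshold.* For fixed $q$ and $\varepsilon$, and $r\le(1-1/q-\varepsilon)n$, there is an MDP with an initial policy from which all runs have length $2^{\Omega(n)}$. For $q=2$ and $r=\delta n<n/2$, the exponent is at least half the Gilbert–Varshamov exponent. For $q=2$ and $2\le r\le n^{1-\varepsilon}$, the shortest run has worst-case length $2^{n-\Theta(r\log n)}$ (Theorems 1 and 2).
- *Random initialization.* There are two-action MDPs on which, with probability $1-2^{-\Omega(n)}$ over uniform weights and a uniform initial policy, all $\lfloor n/10\rfloor$-local runs have length $2^{\Omega(n)}$ (Theorem 3).

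The lower bounds hold for all discount factors sufficiently close to one. Theorem 2 allows adaptive weights of ratio at most $K$, and its instances have bit size polynomial in $n$ and $\log K$. Some bound on the ratio is necessary, as we explain after that theorem.

The construction makes the slack of one state so cheap that its value acts as a time parameter. A policy then has a small objective only if it is optimal for the rest of the game at some time. We arrange that the policies belonging to well-separated times are far apart in Hamming distance.

**Earlier Work.** Objective improvement is related to Mangasarian's successive linearization for complementarity problems [4]. We know of no published superpolynomial lower bound for the algorithms of [1], [2]. For strategy improvement, there are lower bounds for individual rules [5], [6] and for classes of rules with restricted information [7]. There are also lower bounds for complementary pivoting on games [8] and for path following on MDPs [9].

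Several of our ingredients are known. Repeated folding produces exponentially many breakpoints in timed games [10] and neural networks [11], and networks can be represented as games [12]. Paths without shortcuts are studied as circuit codes [13]. Long paths, together with a slope that leads to their start, appear in [14], and local search instances on which all improving sequences are long appear, for example, in [15]. One of our net arguments follows compressed sensing [16]. Our contribution is to realize paths of nearly optimal spread as the sublevel sets of objective improvement.

## II. Problem Definition

A game has an accepting sink $\top$, a rejecting sink $\bot$, and a set $S=S_{\rm Max}\uplus S_{\rm Min}$ of $n$ other states, each with at most $q\ge2$ actions. It is an MDP if $S_{\rm Min}=\emptyset$. A *policy* $\sigma$ selects one action in every state of $S$, and the *distance* between two policies is their Hamming distance. Logarithms are binary unless stated otherwise, and $\theta=1-1/q$.

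**The Linear Programs.** Following [1], fix $\lambda\in(0,1)$ and draw the numbers $\alpha(s,a)$ independently and uniformly from $[0,1-\lambda]$. For $V\in\mathbb R^S$, the *slack* of a pair $(s,a)$ is

$$\mathbf S(s,a)=\pm\Big(V(s)-\lambda\sum_{s'\in S}p(s'|s,a)V(s')-\lambda p(\top|s,a)-\alpha(s,a)\Big),$$

with sign $+$ for Max and $-$ for Min. A pair is *tight* if its slack is zero. Let $P$ be the polyhedron on which all slacks are nonnegative. By contraction, exactly one point $V^*\in P$ has a tight action in every state.

The inequalities of any one policy are linearly independent, so $P$ has corners. Almost surely, every corner has exactly $n$ tight pairs. Indeed, $n$ independent equations fix a point, and a further pair is tight there for only one value of its $\alpha$ (the argument of [1, Lemma 1]). We assume this property throughout. Moving to an adjacent corner then exchanges exactly one tight pair.

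For weights $\beta(s,a)>0$, put

$$f_{\beta,\sigma}(V)=\sum_{s\in S}\beta(s,\sigma(s))\,\mathbf S(s,\sigma(s)),\qquad \Phi_\beta(\sigma)=\min_{V\in P}f_{\beta,\sigma}(V).$$

We write $f_{1,\sigma}$ when all weights are one. The algorithm stops at a policy with $\Phi_\beta(\sigma)=0$, called *co-optimal*.

*Definition 2.1 (Runs):* A *run* of length $\ell$ is a sequence $\sigma_1,\dots,\sigma_\ell$ such that $\Phi_\beta(\sigma_{j+1})<\Phi_\beta(\sigma_j)$ for all $j<\ell$ and $\sigma_\ell$ is co-optimal. With *adaptive weights*, each step may use its own $\beta$.

The length is the number of linear programs solved by the main loop of the algorithm.

*Definition 2.2 (Local Steps):* A step from $\sigma$ to $\sigma'$ is *$r$-local* if at least one of the following holds:

1. The distance between $\sigma$ and $\sigma'$ is at most $r$.
2. There are a corner $V$ minimizing $f_{\beta,\sigma}$ and a corner $V'$ at most $r$ edges from $V$ such that $f_{\beta,\sigma'}(V')<f_{\beta,\sigma}(V)$.

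A run is $r$-local if all its steps are.

A step of the second type may switch any number of states. The rule of [1] improves greedily at the current corner or, failing that, at an adjacent one. It is therefore $1$-local.

**Codes.** Let $A_q(n,d)$ be the largest size of a $q$-ary code of length $n$ and minimum distance at least $d$, and let $B(n,r)=\sum_{i\le r}\binom ni$. We use the Plotkin, Hamming, and Gilbert–Varshamov bounds [17, Ch. 5]:

$$A_q(n,d)\le\frac d{d-\theta n}\quad(d>\theta n),\qquad \frac{2^n}{B(n,r)}\le A_2(n,r+1)\le\frac{2^n}{B(n,\lfloor r/2\rfloor)}.$$

## III. Short Runs Above the Threshold

We first refine the argument of [1, Lemma 3] to show that one switch always suffices for progress. The weights are fixed in this section, and we omit them from the notation.

*Lemma 1:* If $\Phi(\sigma)>0$, some policy $\sigma'$ at distance one from $\sigma$ has $\Phi(\sigma')<\Phi(\sigma)$.

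*Proof:* Let $V$ be a corner minimizing $f_\sigma$. If some state has a tight action while its $\sigma$-action is not tight, switch that state.

Otherwise, consider the subgame that keeps the actions of $\sigma$ and all actions tight at $V$. Let $V'$ solve its Bellman equations, and let $\tau$ be a co-optimal policy of the subgame. Wherever $\sigma$ and $\tau$ differ, both actions are tight at $V$. Hence $f_\tau(V)=f_\sigma(V)>0=f_\tau(V')$.

The point $V'$ satisfies every inequality tight at $V$, so $V'-V$ is a nonnegative combination of the edge directions at $V$. Thus $f_\tau$ decreases along some edge. This edge releases just one tight pair, say at state $s$. Let $\sigma'$ agree with $\tau$ at $s$ and with $\sigma$ elsewhere. Then $f_{\sigma'}=f_\tau$ along the edge, so $\Phi(\sigma')<\Phi(\sigma)$. ∎

*Theorem 1 (Upper Bound):* For every game and every $\lambda$, the following holds almost surely. For all fixed weights, all $r\ge1$, and every initial policy, there is a run of length at most $2A_q(n,r+1)$ that switches at most $r$ states per step. In particular, there is such a run of length at most

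- $2qn$, if $r\ge\lfloor\theta n\rfloor$;
- $2/\varepsilon$, if $r\ge(\theta+\varepsilon)n$ and $0<\varepsilon\le1/q$;
- $2^{n-\Omega_\varepsilon(r\log n)}$, if $q=2$, $2\le r\le n^{1-\varepsilon}$, and $n$ is large.

*Proof:* By Lemma 1, runs with at most $r$ switches per step exist. Take a shortest one. Any two nonconsecutive policies in it have distance greater than $r$, since otherwise the policies between them could be skipped. The policies with odd index therefore form a code of distance at least $r+1$.

The first two items follow from the Plotkin bound. For the first, use $d=\lfloor\theta n\rfloor+1\le n$, which satisfies $d-\theta n\ge1/q$. The third follows from the Hamming bound. ∎

## IV. Long Runs Below the Threshold

We reduce the lower bound to a question about piecewise linear functions of one variable, and then answer that question.

**Networks.** A *network* has variables $h_0,\dots,h_N$. Each *unit* $i\in\{1,\dots,N\}$ has at most $q$ actions, and each action $a$ has a rational affine function $\varphi_{i,a}(h_0,\dots,h_{i-1})$. The *residual* of the pair $(i,a)$ is $e_{i,a}=h_i-\varphi_{i,a}$. We treat $q$ as a constant.

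The *trace* at time $t\ge0$ is defined by $h_0=t$ and $h_i=\max_a\varphi_{i,a}$. A pair is *active* at time $t$ if its residual on this trace is zero. A *pattern* at time $t$ selects one active action of each unit. The network is *generic* if at most $N+1$ pairs are active at any time.

*Definition 4.1:* A network is *$(R,L)$-slow* if every sequence of patterns with the following properties has at least $L$ members. The first is a pattern at some time $t\ge1/2$, the last is a pattern at time $0$, and consecutive members have distance at most $R$.

*Lemma 2:* Every network has a rational $\gamma\in(0,1/2]$, of size polynomial in its encoding length, with the following property. Let $D$ be a set of pairs containing an action of every unit, and let $I$ be $[0,\infty)$, $[1/2,\infty)$, or $\{0\}$. Suppose that $h_0$ is within $\gamma$ of $I$, all residuals at $h$ are at least $-\gamma$, and those in $D$ are at most $\gamma$. Then all pairs in $D$ are active at some time in $I$ whose trace has maximum norm at most $1/\gamma$.

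*Proof:* Consider the linear system requiring $h_0\in I$, nonnegative residuals, and nonpositive residuals on $D$. Its solutions are traces on which $D$ is active. A feasible rational system has a solution of polynomial size, and a finite optimum of a rational linear program has polynomial size [18, Ch. 10]. In particular, the least uniform relaxation that makes our system feasible is either zero or at least $2^{-\mathrm{poly}}$. A sufficiently small $\gamma$ therefore works for all $D$ and $I$. ∎

*Lemma 3:* An $(R,L)$-slow network can be made generic, and remain $(R,L)$-slow, by changing its constant terms. The encoding length grows polynomially.

*Proof:* We add a number in $[0,\gamma]$ to each function. By Lemma 2, every new pattern at a time in $I$ is an old pattern at a time in $I$. Slowness is therefore preserved.

Process the functions in the order of their units. Let $Z$ consist of $0$ and the times at which two processed functions of the same unit are equal. We maintain that $Z$ is finite and that at most one such equality holds at any time.

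When a function of unit $i$ is processed, $h_0,\dots,h_{i-1}$ are affine in $t$ on each of the $|Z|$ intervals into which $Z$ cuts $[0,\infty)$. Shift the function so that, at every point of $Z$, it differs from all processed functions of unit $i$. This excludes at most $q|Z|$ shifts. The new function meets each of those functions at most once per interval. It cannot meet two at once, since that time would lie in $Z$.

The invariant is preserved, and $|Z|$ grows by a factor of at most $q$. Hence $|Z|\le q^{qN}$, and all shifts can be multiples of $\gamma q^{-qN-1}$. ∎

**From Networks to Games.** In the next lemma, we regard $h_0$ as a unit with the single function $0$, so that its residual is $h_0$.

*Lemma 4:* Every network has a rational $\kappa\in(0,1]$ of polynomial size with the following property. For all rational *scales* $\kappa_0,\dots,\kappa_N\in(0,\kappa]$ and rational $\eta\in(0,1/2]$, there are an MDP with states $s_0,\dots,s_N$, a number $\lambda_0<1$, and an affine bijection $V\mapsto h$, all of polynomial size in these data. State $s_i$ has the actions of unit $i$, and moves only to $s_0,\dots,s_i$ and the sinks. For all $\lambda\in[\lambda_0,1)$ and all $\alpha$:

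(a) If $V\in P$ and $f_{1,\sigma}(V)\le1$ for some $\sigma$, then $|\mathbf S(s_i,a)-\kappa_ie_{i,a}(h)|\le\eta$ for all pairs.

(b) If $\|h\|_\infty\le1/\eta$ and all residuals at $h$ are nonnegative, then some point of $P$ has $\mathbf S(s_i,a)\le\kappa_ie_{i,a}(h)+\eta$ for all pairs.

*Proof:* Put $n=N+1$, and let the integer $W\ge1$ bound the absolute values of all coefficients, including constant terms. Set $\rho=1/(16nW)$ and $\kappa=\rho^n$. With $z_i=V(s_i)-1/2$, define the bijection by

$$\rho^ih_i=z_i-\frac1{2n}\sum_{j<i}z_j.$$

If $\varphi_{i,a}=w_*+\sum_{j<i}w_jh_j$, substitution gives

$$\rho^ie_{i,a}=z_i-\sum_{j<i}\pi_jz_j-\rho^iw_*,\qquad \pi_j=\frac1{2n}+w_j\rho^{i-j}-\frac1{2n}\sum_{j<l<i}w_l\rho^{i-l}.$$

We have $|\pi_j-1/(2n)|\le1/(8n)$. Thus $\pi_j>0$ and $\Pi=\sum_j\pi_j\le5/8$. Also $|\rho^iw_*|\le1/16$.

Action $a$ stays in $s_i$ with probability $1-\kappa_i\rho^{-i}$. Conditional on leaving, it moves to $s_j$ with probability $\pi_j$, to $\top$ with probability $(1-\Pi)/2+\rho^iw_*$, and to $\bot$ with probability $(1-\Pi)/2-\rho^iw_*$. For $\lambda=1$ and $\alpha=0$, its slack is exactly $\kappa_ie_{i,a}$.

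Let $\xi=\min\{\eta,\kappa_0/4,\dots,\kappa_N/4\}$ and $\lambda_0=1-\xi^2\eta/8$. Every action enters a sink with probability at least $\xi$. On the box $\|V\|_\infty\le3/\xi$,

$$|\mathbf S(s_i,a)-\kappa_ie_{i,a}|\le(1-\lambda)(3/\xi+1)\le\xi\eta/2.\tag{1}$$

In (a), the slacks of $\sigma$ lie in $[0,1]$. Hence $\|V\|_\infty\le(1-\xi)\|V\|_\infty+2$, and (1) applies.

In (b), the point corresponding to $h$ has $\|z\|_\infty\le2/\eta$. Add $\eta/2$ to all its coordinates. The new point lies in the box, and each unperturbed slack has grown by an amount in $[\xi\eta/2,\eta/2]$. By (1), this point is feasible and satisfies the claimed bounds. ∎

Every action reaches both sinks with positive probability, so the qualitative preprocessing of [1] removes no state of $S$.

*Lemma 5:* Given a generic $(r+2,L)$-slow network with $N$ units and an integer $K\ge1$, there are an MDP with $n=N+1$ states, a policy $\sigma_1$, and $\lambda_0<1$, all of polynomial size, with the following property. For $\lambda\in[\lambda_0,1)$, almost surely every $r$-local run from $\sigma_1$ with adaptive weights in $[1/K,1]$ has length at least $L$.

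*Proof:* Apply Lemma 4 with

$$\kappa_1=\dots=\kappa_N=\kappa,\qquad\kappa_0=\frac{\kappa\gamma^2}{4K},\qquad\eta=\frac{\kappa_0\gamma}n.$$

State $s_0$ has one action, so policies are words over the units. Put $\omega=\kappa\gamma/(2K)$. If $\sigma$ is a pattern, Lemmas 2 and 4(b) give

$$\Phi_\beta(\sigma)\le\kappa_0/\gamma+n\eta\le\omega$$

for all admissible $\beta$.

Call $(\sigma,V)$ *low* if $V\in P$ and $f_{\beta,\sigma}(V)\le\omega$ for some admissible $\beta$. Then $f_{1,\sigma}(V)\le\kappa\gamma/2$. By Lemma 4(a), $h_0$ and all residuals are at least $-\gamma$. At the units $1,\dots,N$, the pairs selected by $\sigma$ or tight at $V$ have residual at most $\gamma$. By Lemma 2, these pairs are all active at one time. So $\sigma$ is a pattern, and genericity gives:

(i) At most one pair outside $\sigma$ is tight at $V$.

If $V$ is a corner, at least $N$ of its tight pairs belong to the units $1,\dots,N$. Hence:

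(ii) The action of $\sigma$ is tight at all but at most one of these units.

Let $\sigma_1$ be a pattern at time $1$. A step from a pattern leads to a policy with $\Phi_\beta\le\omega$, which is again a pattern. Thus the whole run consists of patterns. For the last policy, $s_0$ is tight at $V^*$, so $|h_0|\le\gamma$ there. By Lemma 2, this policy is a pattern at time $0$.

In a step of the second type, both $(\sigma,V)$ and $(\sigma',V')$ are low. By (i), at most $r+1$ pairs outside $\sigma$ are tight at $V'$. By (ii) for $(\sigma',V')$, the two policies have distance at most $r+2$. Slowness now gives the bound. ∎

**A Counter.** Our networks begin with $k\ge2$ units defined by

$$u_0=1-t,\qquad h_i=\max(0,u_{i-1}-\tfrac12),\qquad u_i=3u_{i-1}-6h_i.$$

The $u_i$ abbreviate affine expressions and are not units. The two actions of a unit are called $0$ and $1$, in the order written. On a trace, $u_i=T(u_{i-1})$, where $T(u)=3\min(u,1-u)\le3/2$. Hence

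$$C(t)=(h_1,\dots,h_k)\in[0,1]^k.$$

Call two times *separated* if $\|C(t)-C(t')\|_\infty\ge1/8$.

*Lemma 6:* Suppose that a network begins with this counter, and that patterns at separated times always have distance greater than $R$. Then it is $(R,2^{k-2})$-slow.

*Proof:* The set $T^{-j}([0,1])$ is the $j$th stage of the Cantor set. It consists of $2^j$ disjoint *level-$j$ intervals*. We claim that if $x<x'\le3/2$ and $[x,x']$ contains a level-$j$ interval, then the counters started at $u_0=x$ and $u_0=x'$ differ by at least $1/8$ in one of $h_1,\dots,h_{j+1}$.

For $j=0$, the values of $h_1$ differ by at least $1/2$. Let $j\ge1$. If $x$ and $x'$ lie on the same closed side of $1/2$, apply $T$ and use induction. Otherwise $x<1/2<x'$. If $x'\ge5/8$, then $h_1$ gives the required difference. If $x'<5/8$, the level-$j$ interval lies in $[0,1/3]$, so $x\le1/3$. Then $T(x)\le1$ and $T(x')>9/8$, and $h_2$ gives the difference. This proves the claim.

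Take a sequence of $\ell$ patterns as in Definition 4.1. Assign them times $t_1\ge1/2,t_2,\dots,t_\ell$, and repeat the last pattern with time $t_{\ell+1}=0$. The points $1-t_j$ start at or below $1/2$ and end at $1$. Consecutive times are not separated, so by the claim no step crosses an entire level-$(k-1)$ interval. Each of the $2^{k-2}$ such intervals in $[2/3,1]$ therefore contains one of $1-t_2,\dots,1-t_\ell$. ∎

**Check Chains.** To spread the patterns apart, we append $m$ chains of $b$ units each. Chain $j$ has coefficients $g_{j,0},\dots,g_{j,k}\in[0,1]$ and input

$$v_{j,0}=\frac{g_{j,0}+\sum_{i=1}^kg_{j,i}h_i}{k+1}\in[0,1].$$

Its $l$th unit is $h_{j,l}=\max(0,v_{j,l-1}-\frac12)$, and $v_{j,l}$ abbreviates $2v_{j,l-1}-4h_{j,l}$.

The chain iterates the map $v\mapsto2\min(v,1-v)$ and displays the Gray code of its input. That is, the $2^b$ words correspond bijectively to the closed dyadic intervals of length $2^{-b}$ in $[0,1]$. A word is a pattern of the chain exactly when the input lies in its interval.

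We draw all coefficients $\tilde g_{j,i}$ independently and uniformly from $[0,1]$, and obtain $g_{j,i}$ by rounding down to a multiple of $2^{-b}$.

*Lemma 7:* Let $b\ge5$, and let $\mathcal B$ be a set of pairs of binary words of length $k+mb$. If

$$|\mathcal B|\cdot4^{b+1}\,(20(k+1))^{2m}<4^{mb},$$

then for some choice of $g$, no pair of patterns at separated times lies in $\mathcal B$.

*Proof:* For a fixed counter pattern, $C(t)$ is affine in $t$, so its values lie on a segment in $[0,1]^k$. Choose at most $2^{b+1}$ net points on this segment that approximate it within $2^{-b}$ in the maximum norm.

Suppose that a pair in $\mathcal B$ occurs at separated times. The corresponding net points $X,X'$ satisfy $|X_i-X_i'|\ge1/16$ for some $i$. Let $y_j,y_j'$ be the inputs of chain $j$ computed from $X,X'$ with the unrounded coefficients. They are within $2\cdot2^{-b}$ of the true inputs. Each therefore lies in an interval of length $5\cdot2^{-b}$ determined by the pair of words.

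Fix the pair of words and the two net points. Condition on all coefficients of chain $j$ except $\tilde g_{j,0}$ and $\tilde g_{j,i}$. The map from these two coefficients to $(y_j,y'_j)$ has determinant of absolute value at least $1/(16(k+1)^2)$. Both interval conditions thus hold with probability at most $400(k+1)^24^{-b}$. The chains are independent, and a union bound over $\mathcal B$ and the net points proves the lemma. ∎

*Lemma 8:* For all large $N$, there is an $(R,L)$-slow network with $N$ units and polynomial encoding length in each of the following cases.

(a) $q=2$, $R\ge1$, and $L=2^{N-O(R\log N)}$.

(b) $q=2$, $R\ge1$, and $L=(2^N/B(N,R))^{1/2}\,2^{-O(\sqrt{N\log N})}$.

(c) $q\ge2$ and $\varepsilon\in(0,\theta)$ are fixed, $R\le(\theta-\varepsilon)N$, and $L=2^{\Omega(N)}$.

*Proof:* In each case we verify the hypothesis of Lemma 6. If the parameters in (a) or (b) give $k<2$, the claimed bound is trivial.

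*(a)* Take $b=\lceil3\log N\rceil$, $m=36R$, and $k=N-mb$. We may assume $R\le N$.

A *spike* is a vector in $\mathbb R^k$ that, for some index $j$, has entries $c\,\epsilon_i3^{i-j}$ for $i\le j$ and zero for $i>j$. Here $|c|\le1$ and $\epsilon_i\in\{0,\pm1\}$. Suppose that counter patterns at times $t,t'$ have distance at most $R$. We claim that $\Delta=C(t)-C(t')$ is a sum of at most $2R+1$ spikes.

Each position where the patterns differ contributes a spike with one entry. Consider a maximal block of positions where they agree, and put $d_i=u_i(t)-u_i(t')$. Within this block, $d_i=\pm3d_{i-1}$. Moreover, $\Delta_i=d_{i-1}$ if the common action is $1$, and $\Delta_i=0$ otherwise. Taking $j$ to be the last position of the block with action $1$, and $c=\Delta_j$, shows that the block contributes at most one spike. This proves the claim.

Choose an integer $E$ with $9N^3\le3^E<27N^3$. In each spike, keep only the entries with $i>j-E$, and round $c$ to a multiple of $3^{-E}$. This changes the spike by at most $3^{1-E}$ in $\ell_1$-norm. There are at most $k3^{2E+1}\le N^9$ rounded spikes. Hence $\Delta$ is within $\ell_1$-distance $N^{-2}$ of a vector $\tilde\Delta$ from a fixed set of size at most $N^{27R}$. For separated times, $\|\tilde\Delta\|_\infty\ge1/16$.

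If chain $j$ has the same pattern at both times, then $|\sum_{i\ge1}g_{j,i}\Delta_i|\le(k+1)2^{-b}\le N^{-2}$. Accounting for both roundings gives

$$\Big|\sum_{i\ge1}\tilde g_{j,i}\tilde\Delta_i\Big|\le3N^{-2}.$$

For a fixed $\tilde\Delta$ with $\|\tilde\Delta\|_\infty\ge1/16$, this has probability at most $96N^{-2}\le1/N$, independently for each chain. Two full patterns at distance at most $R$ agree on at least $35R$ chains. The probability that any such pair occurs at separated times is therefore at most $N^{27R}2^{36R}N^{-35R}<1$.

*(b)* Let $b=\lceil\sqrt{N\log N}\rceil$, and let $\mathcal B$ consist of the $2^NB(N,R)$ pairs at distance at most $R$. For $k+mb=N$, the condition of Lemma 7 reads

$$2k<N-\log B(N,R)-2b-2-2m\log(20(k+1)).$$

Since $m\le N/b$, the last three terms are $O(\sqrt{N\log N})$ in absolute value. We can thus choose $k\equiv N\pmod b$ with $k\ge\frac12(N-\log B(N,R))-O(\sqrt{N\log N})$.

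*(c)* Split the $2^c$ dyadic intervals of length $2^{-c}$ into $q$ nonempty groups of consecutive intervals, with sizes as equal as possible. Choose the constant $c$ so large that two independent uniform intervals lie in different groups with probability at least $\theta-\varepsilon/4$. Choose a constant integer $Y$ with $Y/(Y+c+1)\ge1-\varepsilon/4$.

Let $b=\Theta(\sqrt N)$ be a multiple of $c$. Choose $m$ maximal such that $M=mb/c$ satisfies $(Y+c+1)M\le N$, and put $k=\lfloor\varepsilon^2M/16\rfloor$.

For each of the $M$ values $v_{j,l}$ with $l\in\{0,c,\dots,b-c\}$, append $Y$ copies of a *display unit*. This unit is a maximum of $q$ affine functions of $v_{j,l}$, with slopes $0,\dots,q-1$ and breakpoints at the group boundaries. Pad the network to $N$ units with one-action units.

The $c$ chain actions following $v_{j,l}$ name an interval containing $v_{j,l}$, and hence a group. A pattern $w$ of the counter and chains thus determines a word $\psi(w)$ of $M$ groups. The display units agree with $\psi(w)$ except possibly where $v_{j,l}$ is a multiple of $2^{-c}$ in $(0,1)$. This happens for at most one displayed value per chain, since then $v_{j,l+c}\in\{0,1\}$ and all later values are zero.

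Let $\mathcal B$ contain the pairs $(w,w')$ for which $\psi(w)$ and $\psi(w')$ have distance at most $(\theta-\varepsilon/2)M$. Hoeffding's inequality gives

$$|\mathcal B|\le4^{k+mb}\exp(-\varepsilon^2M/8).$$

Since $b+m\log N=o(M)$, Lemma 7 applies. Full patterns at separated times then have distance at least

$$Y\big((\theta-\varepsilon/2)M-2m\big)\ge(\theta-3\varepsilon/4)N-o(N)>R.$$

Finally, $k=\Omega(N)$. ∎

**The Lower Bound.** We now combine the networks with the reduction.

*Theorem 2 (All Local Rules):* Let $K\ge1$ be an integer. For all large $n$, and in each case below, there are an MDP with $n$ states and at most $q$ actions per state, a policy $\sigma_1$, and $\lambda_0<1$, of size polynomial in $n$ and $\log K$, with the following property. For every $\lambda\in[\lambda_0,1)$, almost surely every $r$-local run from $\sigma_1$ with adaptive weights in $[1/K,1]$ has length at least $L$.

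(a) $q=2$, $r\ge1$, and $L=2^{n-O(r\log n)}$.

(b) $q=2$, $r\ge1$, and $L=(2^n/B(n,r))^{1/2}\,2^{-O(\sqrt{n\log n})}$.

(c) $q\ge2$ and $\varepsilon\in(0,\theta)$ are fixed, $r\le(\theta-\varepsilon)n$, and $L=2^{\Omega(n)}$.

*Proof:* Apply Lemma 8 with $N=n-1$ and $R=r+2$, followed by Lemmas 3 and 5. In (b), use $B(n-1,r+2)\le(n+1)^2B(n,r)$. In (c), use $\varepsilon/2$ in Lemma 8. ∎

With $K=2^n$ and $q=2$, independent uniform weights from $(0,1]$ are admissible with probability at least $1-2n2^{-n}$. By (a), the rule of [1] then solves $2^n/n^{O(1)}$ linear programs. The count of policies in its termination proof is thus tight up to a polynomial factor.

The restriction on the weights cannot be dropped. In an MDP, let $P_\sigma$ be the transition matrix of $\sigma$ on $S$, and weight the actions of $\sigma$ by the positive row vector $\mathbf 1^{\mathsf T}(I-\lambda P_\sigma)^{-1}$. Then $f_{\beta,\sigma}(V)$ equals $\sum_sV(s)$ plus a constant. Its minimizer is $V^*$, the least element of $P$, and one greedy step finishes the run.

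## V. Random Initial Policies

Theorem 2 chooses the initial policy. We now extend its game so that almost every policy has to enter the long path near its start.

*Theorem 3 (Random Start):* For all large $n$, there are an MDP with $n$ states and at most two actions per state, and a number $\lambda_0<1$, both of polynomial size, with the following property. Let $\lambda\in[\lambda_0,1)$. Draw $\alpha$, the weights in $(0,1]$, and the initial policy independently and uniformly, and keep the weights fixed. With probability $1-2^{-\Omega(n)}$, every $\lfloor n/10\rfloor$-local run from this policy has length $2^{\Omega(n)}$.

*Proof:* Put $r=\lfloor n/10\rfloor$, $J=\lfloor n/100\rfloor$, $M=\lceil0.72n\rceil$, and $N_0=n-1-2J-M$. Since $(r+2)/N_0\to5/13<1/2$, Lemmas 8(b) and 3 give a generic $(r+2,L)$-slow network with $N_0$ units and $L=2^{\Omega(n)}$. Call it the *core*, and let $\gamma$ be its constant from Lemma 2. Set $\mu=2^{-n}/n$ and $\delta=\mu\gamma/(40n)$.

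*Construction.* After $h_0=t$, the new network has the following units, in this order.

- There are $J$ *clocks* $t_1,\dots,t_J$, each with the single function $0$.
- There are $J$ *gates* $x_j=\max(0,\,t-1-X_{j-1}-t_j)$, where $X_j=x_1+\dots+x_j$. We abbreviate $G=1-X_J/\mu$ and $\tau=G+t-1-X_J$.
- The core follows, with its time replaced by $\tau$ and each constant term multiplied by $G$.
- Last come $M$ *anchors*, each equal to $\max(0,t-1)$.

Apply Lemma 4. Use scale $\kappa$ for the gates and the core, $\nu=\kappa\delta$ for the anchors, and $\kappa_0=\nu\mu/1000$ for $h_0$ and the clocks. Take $\eta=\kappa_0\delta$.

By Hoeffding's inequality and a union bound, the following hold with probability $1-2^{-\Omega(n)}$.

- All weights are at least $2^{-n}$.
- The weights $\beta(s,0)$ of all anchors sum to at least $0.49M$.
- The weights $\beta(s,0)$ of the anchors where $\sigma_1$ selects $0$ sum to at most $0.26M$.
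- The policy $\sigma_1$ selects $1$ at some gate and at some anchor.

*The initial objective.* Let $j^*$ be the first gate at which $\sigma_1$ selects $1$. Set $t=1+\mu$, with $t_j=\mu$ for $j<j^*$ and $t_j=0$ otherwise. Set $x_{j^*}$ and all anchors to $\mu$, and all other gates and core variables to zero.

Then $G=\tau=0$, and all residuals are nonnegative. The selected residuals of the gates and the core vanish. At an anchor, action $0$ has residual $\mu$ and action $1$ has residual zero. Lemma 4(b) gives

$$\Phi_\beta(\sigma_1)\le0.26\nu\mu M+2n\kappa_0+n\eta\le0.27\nu\mu M.$$

*Low points.* Call $(\sigma,V)$ *low* if $V\in P$ and $f_{\beta,\sigma}(V)\le0.27\nu\mu M$. Then $f_{1,\sigma}(V)\le0.27\nu$. By Lemma 4(a), all residuals are at least $-\delta$, and selected or tight pairs of the gates and the core have residual at most $\delta$. At an anchor $s$,

$$\mathbf S(s,0)\ge\nu(t-1)-2\eta,\qquad\mathbf S(s,1)\ge\nu(1-t)-2\eta.$$

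We derive three facts about a low $(\sigma,V)$.

(F1) *If $t\le1/2$, then $\sigma$ selects $0$ at every anchor, and action $1$ is not tight at any anchor or gate.*

At an anchor, $\mathbf S(s,1)>0.27\nu$. At gate $j$, action $1$ has residual $X_j+t_j+1-t\ge1/2-n\delta>\delta$.

(F2) *If $t\ge1+0.8\mu$, then action $0$ is not tight at any anchor, and $\sigma$ selects $1$ at more than $r$ anchors.*

Here $\mathbf S(s,0)\ge0.79\nu\mu$ at each anchor. If $\sigma$ selected $1$ at no more than $r$ anchors, the remaining anchors would have weight at least $0.49M-r\ge0.35M$. They would contribute more than $0.27\nu\mu M$ to the objective.

(F3) *If $t<1+0.8\mu$, then all selected or tight core pairs are active at a common time of the original core. This time can be taken to be at least $1/2$ if $t\ge1/2$, and to be $0$ if $s_0$ is tight.*

The gate residuals give $x_j\ge-\delta$ and $X_j\le\max(X_{j-1},t-1+\delta)+\delta$. Therefore

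$$-n\delta\le X_J\le\max(0,t-1)+n\delta,$$

and so $G\ge0.1$. Divide $\tau$ and the core variables by $G$. This gives a point of the original core whose residuals satisfy the bounds of Lemma 2, since $10\delta\le\gamma$.

If $t>1$, the time of this point is $\tau/G\ge1-10n\delta\ge1/2$. If $t\le1$, then $|G-1|\le n\delta/\mu$ and $|\tau-t|\le2n\delta/\mu$, so $|\tau/G-t|\le3\gamma/4$. We always have $t\ge-\delta$, and $|t|\le\delta$ if $s_0$ is tight. Lemma 2 now proves (F3).

*Following a run.* List each policy of the run together with its minimizing corner. For each step of the second type, also insert the witness $(\sigma',V')$. All entries are low. Consecutive entries have policies at distance at most $r$ or corners at most $r$ edges apart.

The first entry has $t>1/2$ by (F1), and the last has $|t|\le\delta$. Let $(\sigma,V)$ be the last entry with $t>1/2$, and let $(\sigma',V')$ be its successor.

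Suppose that $t\ge1+0.8\mu$ at $V$. By (F1) and (F2), $\sigma$ and $\sigma'$ have distance greater than $r$. The inequalities of the states other than anchors involve only $n-M$ coordinates, so at least $M$ anchor pairs are tight at the corner $V$. They all have action $1$, and none is tight at $V'$. Hence the corners are at least $M>r$ edges apart. This contradicts the locality of the step.

Thus (F3) applies to $(\sigma,V)$ and to all later entries. By genericity, each of them has at most one tight core pair outside its policy. At every later corner, (F1) leaves at most one tight pair per state outside the core, so at least $N_0$ core pairs are tight. These are the properties (i) and (ii) used in Lemma 5. As there, consecutive core patterns have distance at most $r+2$.

The first of these patterns occurs at a time at least $1/2$, and the last occurs at time $0$. After deleting repeated listings of the same policy, slowness shows that the run has length at least $L$. ∎

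## VI. Conclusion

For a fixed number $q$ of actions, weights of bounded ratio, and discount factors close to one, the worst-case length of the shortest local run drops from exponential to linear at $r=(1-1/q)n$. Below this threshold, no way of choosing among local improvements makes objective improvement polynomial. For $r\le n/10$, the exponential bound also survives random weights and a random initial policy.

These are bounds on the algorithm, not on the difficulty of the games. Our MDPs are acyclic apart from self-loops and can be solved in one backward pass. They use exponentially small probabilities, and we prove no lower bound for a fixed discount factor. For two actions and $r=\delta n$ with $0<\delta<1/2$, the exact exponent also remains open. It lies between half the Gilbert–Varshamov rate and the optimal rate of binary codes of relative distance $\delta$.
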